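\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\B}{\mathcal{B}}

\title{The worst-case complexity of gradient descent for the polar decomposition of a square matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alimisis and Vandereycken showed that the orthogonal Procrustes problem is weakly-quasi-convex wherever all rotation angles to the solution are smaller than $\pi$. We determine what it costs Riemannian gradient descent to use this whole region. Consider $n\times n$ matrices with singular values in $[L/\kappa,L]$, where $n\ge4$ and $\kappa\ge6$, and initial angles at most $\pi-\delta$, where $\delta\le1$. In the worst case, the best predetermined schedule of step sizes in $[0,2/L]$ needs
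\[
\Theta\Big(\frac{\log\kappa}{\delta}+\kappa\log\frac1{\delta\varepsilon}\Big)
\]
iterations to reduce the distance to the solution by a factor $\varepsilon\le1/2$. The constants do not depend on $n$. For initial distance at most $\sqrt2(\pi-\delta)$, the first term becomes $\log\kappa/\sqrt\delta$. A geometric warm-up of the step size attains both bounds. The first term is absent for the gradient flow, and also for $n\le3$.
\end{abstract}

\section{Introduction}

An invertible real matrix factors uniquely as an orthogonal matrix, called its polar factor, times a symmetric positive definite one. For invertible $C\in\mathbb R^{n\times n}$, the polar factor $X_*$ of $C^T$ is the solution of the orthogonal Procrustes problem
\[
\min_{X\in\mathbb O(n)} f(X):=-\Tr(CX).
\]
We assume that the singular values of $C$ lie in $[\mu,L]$ and write $\kappa=L/\mu$. Riemannian gradient descent for this problem is the iteration
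\begin{equation}\label{eq:RGD}
X_{t+1}=\exp_{X_t}(-\eta_t\grad f(X_t)).
\end{equation}

Let $r(X)$ be the largest rotation angle of $X_*^TX$. Alimisis and Vandereycken \cite{AV} found that $f$ has a convexity-like structure in the whole region $r(X)<\pi$, that is, up to the cut locus of $X_*$. Their convergence theorem covers the smaller ball $\dist(X_0,X_*)<\pi$, with a step size that tends to zero at its boundary. It is natural to suspect that both restrictions come from the proof. Indeed, $f$ is $L$-smooth everywhere, and the gradient flow converges to $X_*$ from every point with $r(X_0)\le\pi-\delta$, in a time that is logarithmic in $1/\delta$.

We show that the first restriction can be removed, but that small steps are then unavoidable. For $\delta\in(0,1]$, consider two sets of initial points in the connected component of $X_*$:
\[
\B_1(\delta)=\{X: r(X)\le\pi-\delta\},\qquad
\B_{1/2}(\delta)=\{X:\dist(X,X_*)\le\sqrt2(\pi-\delta)\}.
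\]
For $\delta=0$ both would contain a non-optimal critical point. Our main result (Theorem \ref{thm:main}) concerns $n\ge4$, $\kappa\ge6$ and the best predetermined step sizes in $[0,2/L]$. It says that reducing the distance by a factor $\varepsilon\le1/2$, for all such $C$ and all $X_0\in\B_\nu(\delta)$, takes
\[
\Theta\Big(\delta^{-\nu}\log\kappa+\kappa\log\frac1{\delta\varepsilon}\Big),\qquad \nu\in\{1,1/2\},
\]
iterations. For fixed $\kappa$ and $\varepsilon$, gradient descent is thus exponentially slower than its flow.

Two further lower bounds hold for $n\ge4$ and small $\delta$ (Theorem \ref{thm:lower}). A fixed step size above a constant multiple of $\delta^\nu/L$ can lead to a non-optimal critical point, and this order is sharp. Moreover, $\Omega(\delta^{-\nu})$ iterations are needed even with adaptive steps as long as $1/(3\mu)$, provided that $\kappa\ge2$ and the steps depend continuously on $X_0$. All three results come from one $4\times4$ example, in which every step pushes the iterate across the cut locus by an amount proportional to $\eta_t^2$, always in the same direction.

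\section{Related work}

The closest result is \cite[Theorem 10]{AV}. It gives linear convergence when $d_0=\dist(X_0,X_*)<\pi$ and the step size is fixed and at most $(1+\cos d_0)/(4L)$. That ball is contained in $\B_{1/2}(0.9)$, so Theorem \ref{thm:upper} below shows that the step size need not vanish at radius $\pi$. The obstruction appears at radius $\sqrt2\pi$. The same authors treat the symmetric eigenvalue problem in \cite{AVeig}, and our Lemma \ref{lem:wqc} is the analogue of their Proposition 8. As in \cite{AV}, our interest is theoretical, and we refer to \cite[Chapter 8]{Higham} for practical algorithms.

The gradient flow of $f$ is linearized by the Cayley transform. This idea is attributed to Volchenko and Kozachko in \cite{DV}; see \cite[Theorem 4.1]{MP} for a general statement. We use the same coordinates for the discrete iteration, together with a first-contact argument of the kind used in maximum principles.

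Under suitable assumptions, Riemannian gradient descent avoids strict saddle points from almost every initial point \cite{Lee,MB}. These results are qualitative, and they are compatible with our worst-case bounds. Slow escape from saddle points is known for specially constructed functions \cite{Du}. Lower bounds over all predetermined step sizes have recently been obtained for smooth convex and strongly convex functions \cite{MC,LY}. They do not apply here, since we may choose only $C$ and $X_0$.

Finally, \cite{AIL} explains the benefit of step-size warm-up by a curvature that is large far from the optimum. The mechanism in our problem is different, because one smoothness constant serves everywhere. Small initial steps are needed to keep the iterates on the correct side of the cut locus.

\section{Geometry of the orthogonal group}

We equip $\mathbb O(n)$ with the Euclidean metric. We write $\|\cdot\|$ for the Frobenius (or Euclidean) norm and $\|\cdot\|_2$ for the spectral norm. Left multiplication by $X_*^T$ is an isometry, so we assume from now on that
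\[
X_*=I,\qquad C=P=P^T,\qquad \mu I\preceq P\preceq LI .
\]

\paragraph{Angles:} Every $X$ in the component of $I$ can be written as $X=e^{i\Theta}$, where $i\Theta$ is real skew-symmetric and
\[
r(X)=\|\Theta\|_2\le\pi,\qquad d(X):=\dist(X,I)=\|\Theta\|.
\]
The nonzero eigenvalues $\theta_j$ of the Hermitian matrix $\Theta$ come in opposite pairs. Hence $d\ge\sqrt2\,r$ and $\B_{1/2}(\delta)\subset\B_1(\delta)$. We use the commuting matrices
\[
c=\cos(\Theta/2),\qquad s=\sin(\Theta/2),\qquad S=c+is,
\]
where $S$ is real orthogonal and $S^2=X$. If $r(X)<\pi$, we also use the Cayley coordinate $K=\tan(\Theta/2)$, for which $X=(I+iK)(I-iK)^{-1}$. The matrix exponential is $1$-Lipschitz on skew-symmetric matrices, so for such matrices
\begin{equation}\label{eq:lip}
\dist(e^{\Omega_1},e^{\Omega_2})\le\|\Omega_1-\Omega_2\|.
\end{equation}

\paragraph{The subgroup $\mathbb U(2)$:} Identifying $\mathbb R^4$ with $\mathbb C^2$ makes $\mathbb U(2)$ a totally geodesic subgroup of $\mathbb O(4)$. Appending an identity block embeds it in $\mathbb O(n)$ for $n\ge4$. The map
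\begin{equation}\label{eq:cover}
(p,q)\mapsto X=(p_0+ip_1)\begin{bmatrix}q_0-iq_1&-q_3+iq_2\\ q_3+iq_2&q_0+iq_1\end{bmatrix}
\end{equation}
is a double cover $\mathbb S^1\times\mathbb S^3\to\mathbb U(2)$. It pulls the metric of $\mathbb O(4)$ back to four times the product metric. If $p=(\cos\phi,\sin\phi)$ and $q_0=\cos\psi$, the eigenvalues of $X$ on $\mathbb C^2$ are $e^{i(\phi\pm\psi)}$. Put
\[
D_\pm=p_0\pm q_0 .
\]
Since $\det_{\mathbb C}(I+X)=2e^{i\phi}D_+$, we have $r(X)=\pi$ exactly when $D_+=0$. The two preimages of $I$ have $D_+=2$ and $D_+=-2$.

\section{Orthogonal Procrustes near the cut locus}

Write $F=f(X)-f(I)$, and let $X^+$ be the result of one step of size $\eta\ge0$ from $X$. By \cite[Propositions 4 and 7]{AV}, $f$ has quadratic growth and is geodesically $L$-smooth. We use these facts in the form
\begin{equation}\label{eq:basic}
\frac{2\mu}{\pi^2}d^2\le F\le\frac L2d^2,\qquad \|\grad f\|^2\le2LF,\qquad
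F(X^+)\le F-\frac\eta2\|\grad f\|^2,
\end{equation}
where the last inequality requires $\eta\le1/L$.

The step is $X^+=X\exp(\frac\eta2(X^TP-PX))$. Since $SPS-S^TPS^T=2i(cPs+sPc)$, it can be written as
\begin{equation}\label{eq:step}
X^+=Se^{-iW}S,\qquad W=\eta(cPs+sPc),\qquad \|W\|=\eta\|\grad f\|.
\end{equation}
We also define $Q=\Tr(P\,\Theta\sin\Theta)\ge0$. If $r<\pi$, then $Q=\langle\grad f(X),-\log_X(I)\rangle$.

\begin{lemma}[Weak-quasi-convexity]\label{lem:wqc}
We have $Q\ge2(1-r^2/\pi^2)F$.
\end{lemma}

\begin{proof}
Note that $F=\Tr(P(I-\cos\Theta))$ and $\theta\sin\theta=\theta\cot(\theta/2)(1-\cos\theta)$. As a power series in $\theta^2$, the function $\theta\cot(\theta/2)$ has negative coefficients after the constant one. It is therefore concave in $\theta^2\in[0,\pi^2]$ and lies above its chord $2(1-\theta^2/\pi^2)$.
\end{proof}

The law of cosines used in \cite{AV} loses $\eta^2\|\grad f\|^2$ in each step. The next estimate loses only a term of third order in $\eta$.

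\begin{Proposition}[Distance after one step]\label{prop:dist}
If $\eta L\le1/16$, then for every $X$ in the component of $I$,
\begin{equation}\label{eq:dist}
d(X^+)^2\le d^2-\eta Q+\eta^3\min\{2L,F\}\,\|\grad f\|^2 .
\end{equation}
If moreover $\eta L\le1/32$ and $r(X)\le\pi-1/2$, then
\begin{equation}\label{eq:contract}
d(X^+)^2\le(1-\eta\mu/\pi^3)\,d^2 .
\end{equation}
\end{Proposition}

\begin{proof}
We first use a conjugation to remove the part of the step that does not move the eigenvalues. Put $W_1=\frac12S^TWS$, $W_2=\frac12SWS^T$ and $U(\tau)=e^{-i\tau W_1}e^{-i\tau W_2}$. By \eqref{eq:step}, $X^+$ is orthogonally similar to $e^{-iW/2}Xe^{-iW/2}=SU(1)S$, hence to $XU(1)$. We have $U'(\tau)=-iV_\tau U(\tau)$, where $V_\tau=e^{-i\tau W_1}Ve^{i\tau W_1}$ and
\[
V=W_1+W_2=cWc+sWs=\frac\eta2(P\sin\Theta+\sin\Theta\,P).
\]
Let $\lambda=\|P^{1/2}s\|_2^2$. Since $F=2\|P^{1/2}s\|^2$ and $\|P^{1/2}\sin\Theta\|^2\le Q$, we have
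\[
\lambda\le\min\{L,F/2\},\qquad \|V\|\le\eta\sqrt{LQ},\qquad \|W\|_2\le2\eta\sqrt{L\lambda}.
\]

The path $U$ has speed $\|V\|$. Thus $U(1)=e^{-iZ}$ with $iZ$ real skew-symmetric and $\|Z\|\le\|V\|$. The matrices
\[
U(1)-I+iZ\quad\text{and}\quad U(1)-I+i\int_0^1V_\tau\,d\tau=-i\int_0^1V_\tau(U(\tau)-I)\,d\tau
\]
both have nuclear norm at most $\|V\|^2/2$. With $\varphi(\tau)=\Tr(\Theta V_\tau)$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:intermediate}
d(X^+)^2\le\|\Theta-Z\|^2\le d^2-2\int_0^1\varphi(\tau)\,d\tau+(1+2\pi)\eta^2LQ .
\end{equation}

We now expand $\varphi$. We have $\varphi(0)=\eta Q$ and
\[
|\varphi''(\tau)|=|\Tr([\Theta,W_1][W_1,V_\tau])|\le\pi\|W\|\,\|W\|_2\,\|V\|\le2\pi\eta^2L\|W\|\sqrt{\lambda Q}.
\]
In an eigenbasis of $\Theta$, we have $|(W_1)_{jk}|=|W_{jk}|/2$ and $W_{jk}=\eta P_{jk}\sin\frac{\theta_j+\theta_k}2$. By symmetry in $j$ and $k$,
\begin{align*}
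|\varphi'(0)|=|\Tr([\Theta,W_1]V)|&\le\frac\eta2\sum_{j,k}(|\theta_j|+|\theta_k|)\,|\sin\theta_j|\,|W_{jk}|\,|P_{jk}|\\
&\le\frac{\eta^2L}2Q+\frac{\pi\eta}2\|W\|\sqrt{\lambda Q}.
\end{align*}
For the terms with $|\theta_j|$ we used $|W_{jk}|\le\eta|P_{jk}|$ and $P^2\preceq LP$. For those with $|\theta_k|$ we used $|\theta_k|\le\pi|\sin(\theta_k/2)|$, the Cauchy--Schwarz inequality and $\|\sin\Theta\,Ps\|\le\sqrt{\lambda Q}$.

By Taylor's formula, $2\int_0^1\varphi\ge2\eta Q-|\varphi'(0)|-\frac13\max|\varphi''|$. Inserting this in \eqref{eq:intermediate} and using $\eta L\le1/16$, we get
\[
d(X^+)^2\le d^2-\frac32\eta Q+2\eta\|W\|\sqrt{\lambda Q}\le d^2-\eta Q+2\eta\lambda\|W\|^2 .
\]
This proves \eqref{eq:dist}. Under the additional assumptions, Lemma \ref{lem:wqc} gives $Q\ge F/\pi$, and the last term of \eqref{eq:dist} is at most $4\eta^3L^2F\le\eta F/(2\pi)$. Quadratic growth then gives \eqref{eq:contract}.
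\end{proof}

On $\B_1(\delta)$ the distance can be of order $\sqrt n$, so we control the Cayley coordinate instead. Along the gradient flow it equals $K(T)=e^{-TP/2}K(0)e^{-TP/2}$ \cite{DV,MP}. The following statement is a discrete substitute for this formula.

\begin{Proposition}[Cayley coordinate after one step]\label{prop:cayley}
Let $G\succeq I$ be symmetric and commute with $P$, and let $\eta PG\preceq I/16$. If $r(X)<\pi$ and $-G\prec K\prec G$, then $r(X^+)<\pi$ and the Cayley coordinate $K^+$ of $X^+$ satisfies
\[
-G^+\prec K^+\prec G^+,\qquad G^+:=G(I-\eta P/2).
\]
\end{Proposition}

\begin{proof}
Suppose not. Increase the step size from $0$, and let $\eta>0$ now denote the first value at which the conclusion fails. Up to this value $K^+$ is bounded, so it is still defined there. Hence there is $y\in\mathbb C^n\setminus\{0\}$ with $z:=K^+y=\pm G^+y$. Put
\[
\beta=\eta\|PGy\|,\qquad\gamma=\eta\langle y,PGy\rangle>0 .
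\]
The assumptions give $\beta^2\le\gamma/16$, $\eta\|Py\|\le\beta$ and $\eta\|Pz\|\le\beta$.

We first derive an exact relation between $K$ and $K^+$. Let $a=cy+sz$ and $b=sy-cz$, so that $y=ca+sb$ and $z=sa-cb$. By \eqref{eq:step}, the equation $X^+(y-iz)=y+iz$ reads $e^{-iW}(a+ib)=a-ib$. This means $b=\tan(W/2)a$. Let $e=\chi(W)b$, where $\chi(x)=2/x-\cot(x/2)$ and $\chi(0)=0$. Then $b=\frac12W(a+e)$, and $\|e\|\le\|b\|/2$ because $\|W\|_2\le1/8$. Define
\[
v=\frac\eta2Pc(a+e),\qquad w=\frac\eta2Ps(a+e).
\]
Then $b=cw+sv$. It follows that $y-v=c(a+sw-cv)$ and $z+w=s(a+sw-cv)$, that is,
\begin{equation}\label{eq:implicit}
K(y-v)=z+w .
\end{equation}

Next, write $v=\frac\eta2P(y+\xi)$ and $w=\frac\eta2P(z+\zeta)$, with $\xi=ce-sb$ and $\zeta=se+cb$. We have
\[
\|(\xi,\zeta)\|^2=\|e\|^2+\|b\|^2\le\tfrac54\|(v,w)\|^2,\qquad
\|(v,w)\|\le\tfrac1{\sqrt2}\beta+\tfrac1{32}\|(\xi,\zeta)\| .
\]
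Thus both $(v,w)$ and $(\xi,\zeta)$ have norm at most $\beta$. By \eqref{eq:implicit},
\[
\langle y-v,K(y-v)\rangle-\langle y,z\rangle=\frac\eta2\big(\langle Py,\zeta\rangle-\langle\xi,Pz\rangle\big)-\langle v,w\rangle ,
\]
which has modulus at most $\frac32\beta^2$. Since $\langle v,Gv\rangle\le\frac14(\beta+\beta/16)^2\le\beta^2$, we also have
\[
\langle y-v,G(y-v)\rangle=\langle y,Gy\rangle-\gamma-\eta\re\langle PGy,\xi\rangle+\langle v,Gv\rangle\le\langle y,Gy\rangle-\gamma+2\beta^2 .
\]
Combining these bounds with $-G\prec K\prec G$ gives
\[
\langle y,Gy\rangle-\gamma/2=|\langle y,z\rangle|\le\langle y,Gy\rangle-\gamma+\tfrac72\beta^2 .
\]
This contradicts $\beta^2\le\gamma/16$.
\end{proof}

We close this section with the example behind the lower bounds. For $n\ge4$ and $0<m\le3L/4$, let
\[
C_m=\diag\Big(\frac{4m}3,\frac{4m}3,\frac{2m}3,\frac{2m}3,L,\dots,L\Big).
\]
Its leading $4\times4$ block is complex linear, so $\grad f$ is tangent to $\mathbb U(2)$. In the coordinates \eqref{eq:cover}, $f$ equals $-4m\Phi$ up to a constant, where
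\[
\Phi(p,q)=p_0q_0+\tfrac13p_1q_1 .
\]
Iteration \eqref{eq:RGD} therefore lifts to gradient ascent for $\Phi$ on $\mathbb S^1\times\mathbb S^3$, with step size $h=m\eta$.

\begin{lemma}[One-sided drift]\label{lem:drift}
For $0\le h\le1/2$, one step moves each of $p$ and $q$ by at most $h$, and changes each of $p_0$ and $q_0$ by at most $h(|p_0|+|q_0|)$. Moreover,
\begin{equation}\label{eq:drift}
D_\pm^+=A_\pm D_\pm+B_\pm\frac{h^2}9\,p_0\,(8D_+D_-+q_2^2+q_3^2)
\end{equation}
for some $A_\pm\in[0,1+2h]$ and $B_\pm\in[1/4,1]$. In particular, the set $\{D_+\ge0,\ D_-\ge0\}$ is invariant.
\end{lemma}

\begin{proof}
The gradients of $\Phi$ on the two spheres are $(q_0,q_1/3)-\Phi p$ and $(p_0,p_1/3,0,0)-\Phi q$. The lengths $u$ and $\omega$ of the two steps satisfy
\[
u^2=h^2(q_0^2+q_1^2/9-\Phi^2),\qquad\omega^2=h^2(p_0^2+p_1^2/9-\Phi^2).
\]
Hence $u^2,\omega^2\le h^2(1-\Phi^2)$ and $\omega^2-u^2=\frac{h^2}9(8D_+D_-+q_2^2+q_3^2)$. With $\sinc x=\sin x/x$, the new coordinates are
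\begin{align*}
p_0^+&=(\cos u-h\Phi\sinc u)\,p_0+h\sinc u\;q_0,\\
q_0^+&=(\cos\omega-h\Phi\sinc\omega)\,q_0+h\sinc\omega\;p_0 .
\end{align*}
Both brackets differ from $1$ by at most $\frac12h^2(1-\Phi^2)+h|\Phi|\le h$. This gives the first claims.

Substituting $\pm q_0=D_\pm-p_0$, we obtain
\[
D_\pm^+=(\cos\omega-h\Phi\sinc\omega\pm h\sinc u)\,D_\pm+p_0\,(\chi_\pm(u)-\chi_\pm(\omega)),
\]
where $\chi_\pm(x)=\cos x-h(\Phi\pm1)\sinc x$. The coefficient of $D_\pm$ is within $2h$ of $1$. On $[0,1/2]$ we have $\sinc x\ge0.95$ and $|\sinc'x|\le x/3$. Since $|h(\Phi\pm1)|\le1$, the derivative of $-\chi_\pm$ with respect to $x^2$ lies in $[1/4,1]$. The mean value theorem now gives \eqref{eq:drift}. Invariance follows because $p_0=(D_++D_-)/2$.
\end{proof}

\section{Convergence of Riemannian gradient descent}

Let $T_t=\sum_{j<t}\eta_j$ and $\tau_t=1+LT_t$. We write $d_t$, $F_t$ and $K_t$ for the values at $X_t$.

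\begin{theorem}[Convergence with warm-up]\label{thm:upper}
Let $n\ge2$, $\nu\in\{1,1/2\}$, $\delta\in(0,1]$ and $X_0\in\B_\nu(\delta)$. Suppose that for all $t$
\begin{equation}\label{eq:schedule}
0\le L\eta_t\le\min\Big\{\frac1{32},\ \alpha\,\tau_t\Big(1+\frac{\tau_t}\kappa\Big)\Big\},\qquad\alpha:=\frac{\delta^\nu}{1000}.
\end{equation}
Then
\[
\dist^2(X_t,X_*)\le4\,\delta^{-1/4}\,e^{-\mu T_t/\pi^3}\dist^2(X_0,X_*).
\]
In particular, every fixed step size $0<\eta\le\delta^\nu/(1000L)$ gives linear convergence.
\end{theorem}

\begin{proof}
Rescale so that $L=1$, and put $M=5\kappa\log_2(10/\delta)$. We claim that
\begin{equation}\label{eq:claim}
r(X_t)\le\pi-1/2\quad\text{whenever }\tau_t>M .
\end{equation}
Assume this for the moment. By \eqref{eq:basic}, the last term of \eqref{eq:dist} is at most $4\eta_t^2(F_t-F_{t+1})$. Summing and using $F_0\le d_0^2/2$ gives $d_t^2\le2d_0^2$ for all $t$. The first $t$ with $\tau_t>M$ has $T_t\le M$, and from then on \eqref{eq:contract} applies. Thus $d_t^2\le2e^{-\mu(T_t-M)/\pi^3}d_0^2$ for all $t$. The theorem follows because $e^{\mu M/\pi^3}\le(10/\delta)^{1/4}$.

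\emph{Proof of \eqref{eq:claim} for $\nu=1$.} Let
\[
G_t=I+\frac2\delta\prod_{j<t}(I-\eta_jP/2).
\]
Take an eigenvalue $\sigma\in[\mu,1]$ of $P$ and put $x=\sigma\tau_t$. The corresponding eigenvalue of $\eta_tPG_t$ is at most
\[
\frac1{32}+\frac{2\alpha}\delta\,x(1+x)e^{(1-x)/2}\le\frac1{32}+\frac1{100}<\frac1{16},
\]
since $x(1+x)e^{(1-x)/2}\le5$. Also $\|K_0\|_2\le\cot(\delta/2)<2/\delta$ and $G_t(I-\eta_tP/2)\preceq G_{t+1}$. By Proposition \ref{prop:cayley} and induction, $-G_t\prec K_t\prec G_t$ for all $t$. If $\tau_t>M$, then $G_t\preceq2I$, so $r(X_t)\le2\arctan2<\pi-1/2$.

\emph{Proof of \eqref{eq:claim} for $\nu=1/2$.} Let $t_*\le\infty$ be the first $t$ with $d_t\le\pi$. Since $\pi/\sqrt2<\pi-1/2$, inequality \eqref{eq:contract} gives $d_t\le\pi$ and $r(X_t)\le\pi-1/2$ for all $t\ge t_*$. It remains to show that $\tau_t\le M$ for $t<t_*$.

Put $g_t=1-d_t^2/(2\pi^2)$ and $x_t=F_t/\pi^2$. Then $g_0\ge\delta/\pi$, and $x_t\in[0,1]$ is non-increasing. Lemma \ref{lem:wqc} and $d\ge\sqrt2r$ give $Q\ge2g_tF_t$ at $X_t$. By \eqref{eq:basic}, the last term of \eqref{eq:dist} is at most $2\eta_t^2(F_t^2-F_{t+1}^2)$. Therefore
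\begin{equation}\label{eq:gap}
g_{t+1}\ge(1+\eta_tx_t)\,g_t-\pi^2\eta_t^2(x_t^2-x_{t+1}^2).
\end{equation}
Define
\[
J_t=1+\sum_{j<t}\eta_jx_j\ge\tau_tx_t,\qquad E_t=\prod_{j<t}(1+\eta_jx_j)\ge2^{J_t-1}.
\]
For $j<t_*$, quadratic growth gives $x_j\ge\mu/5$. Hence $\mu\tau_j\le5J_j$ and $\eta_j\le6\alpha\tau_jJ_j$. As $2J^22^{-J/2}\le10$ for $J\ge0$, we get
\[
\eta_j^2/E_{j+1}\le360\,\alpha^2b_j,\qquad b_j:=\tau_j^22^{-J_j/2}.
\]
For $j\ge1$ we have
\[
(b_j-b_{j-1})x_j^2\le2\tau_j\eta_{j-1}x_j^2\,2^{-J_j/2}\le2J_j(J_j-J_{j-1})2^{-J_j/2}.
\]
Since $J_j-J_{j-1}\le1$, summation by parts yields
\[
\sum_{j<t}b_j(x_j^2-x_{j+1}^2)\le1+2\int_1^\infty(y+1)2^{-y/2}\,dy\le21 .
\]
Dividing \eqref{eq:gap} by $E_{t+1}$ and summing, we obtain for $t<t_*$
\[
g_t/E_t\ge\delta/\pi-7560\,\pi^2\alpha^2\ge\delta/5 .
\]
As $g_t\le1$, this forces $J_t\le\log_2(10/\delta)$. Hence $\tau_t\le5\kappa J_t\le M$.
\end{proof}

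In dimensions two and three, no warm-up is needed.

\begin{Proposition}[Low dimensions]\label{prop:three}
If $n\in\{2,3\}$, $r(X_0)<\pi$ and $\eta_t\equiv\eta=1/(2L)$, then
\[
\tan(r(X_t)/2)\le\Big(1-\frac1{3\kappa}\Big)^t\tan(r(X_0)/2).
\]
\end{Proposition}

\begin{proof}
The case $n=2$ embeds in $n=3$. Represent $X$ by a unit quaternion $(v_0,v)$, so that $\tan(r/2)=\|v/v_0\|$. The metric is eight times that of $\mathbb S^3$, and $F=2v^TRv$, where $R=\Tr(P)I-P$ has spectrum in $[2\mu,2L]$. The step on $\mathbb S^3$ is therefore
\[
-\frac\eta2\big((0,Rv)-\rho\,(v_0,v)\big),\qquad\rho=v^TRv\in[0,2L].
\]
Its length is $\omega\le\frac\eta2\sqrt{2L\rho-\rho^2}\le1/4$. With $\tilde\eta=\eta\tan\omega/\omega\in[\eta,2\eta]$, the step multiplies $v/v_0$ by $I-\frac{\tilde\eta}{2+\tilde\eta\rho}R$. The fraction lies in $[\frac1{6L},\frac1{2L}]$, which gives the claim.
\end{proof}

\section{Lower bounds for Riemannian gradient descent}

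By a \emph{continuous rule} we mean nonnegative step sizes $\eta_t$ that, for each fixed $C$, are continuous functions of $X_0$. This includes predetermined schedules and continuous functions of the past iterates and gradients.

Let $n\ge4$ and $\delta^\nu\le10^{-7}$. Put $(\gamma,\theta)=(\delta,1/4)$ if $\nu=1$, and $(\gamma,\theta)=(2\delta,\sqrt\delta/2)$ if $\nu=1/2$. In both cases $\gamma=4\delta^\nu\theta$. Let $Y\in\mathbb U(2)$ be the point with coordinates
\begin{equation}\label{eq:start}
p=(\sin\theta,\cos\theta),\qquad q=(-\sin(\theta+\gamma),\,0,\,\cos(\theta+\gamma),\,0).
\end{equation}
Its two rotation angles are $\pi-\gamma$ and $2\theta+\gamma\le3\theta$. Thus $4<d(Y)<5$ and $Y\in\B_\nu(\delta)$, where for $\nu=1/2$ we use $(\pi-2\delta)^2+9\delta/4\le(\pi-\delta)^2$. The minimizing geodesic $[I,Y]$ lies in $\mathbb U(2)\cap\B_\nu(\delta)$.

\begin{Proposition}[Crossing the cut locus]\label{prop:cross}
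Let $n\ge4$, $\delta^\nu\le10^{-7}$ and $C=C_m$. Consider $N$ steps of a continuous rule with $m\eta_t\le1/2$. Suppose that the run started at $Y$ satisfies
\begin{equation}\label{eq:budget}
\sum_{t<N:\ mT_t\le1/10}(m\eta_t)^2\ge3000\,\delta^\nu .
\end{equation}
Then its lift from \eqref{eq:start} has $D_+\ge0$ at time $N$. Moreover, some $X_0\in[I,Y]$ leads to $r(X_N)=\pi$, and hence to $d_N>d_0/2$.
\end{Proposition}

\begin{proof}
Write $h_t=m\eta_t$, and let $0,\dots,k-1$ be the indices in \eqref{eq:budget}. Initially, $p_0$ and $-q_0$ lie in $[0.98\theta,1.01\theta]$, $q_2\ge0.96$, $D_->0$ and $-\gamma\le D_+<0$. By Lemma \ref{lem:drift}, up to any time $t<k$ the coordinate $p_0$ changes by at most $1.01\theta(e^{1/5}-1)$, and $q_2$ by at most $1/10$. Hence
\[
p_0\ge\theta/2\quad\text{and}\quad q_2^2\ge1/2\qquad\text{for }t<k .
\]
Note also that $\prod_{j<k}(1+2h_j)\le2e^{1/5}<5/2$.

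We claim that for every $t\le k$ such that $D_+<0$ at all earlier times,
\begin{equation}\label{eq:induction}
D_-(t)\ge0,\qquad D_+(t)\ge-\gamma\prod_{j<t}(1+2h_j)+\frac\theta{288}\sum_{j<t}h_j^2 .
\end{equation}
This holds for $t=0$. Suppose that it holds for some $t<k$ with $D_+(t)<0$. Then $8|D_+D_-|\le40\gamma\le1/4$, so the last term of \eqref{eq:drift} is at least
\[
\frac14\cdot\frac{h_t^2}9\cdot\frac\theta2\cdot\frac14=\frac{\theta h_t^2}{288}.
\]
Together with $0\le A_\pm\le1+2h_t$, this gives \eqref{eq:induction} for $t+1$.

By \eqref{eq:budget}, the lower bound for $D_+(k)$ in \eqref{eq:induction} is at least $(750/288-5/2)\gamma>0$. So there is a first time $t\le k$ with $D_+\ge0$, and at that time $D_-\ge0$. By Lemma \ref{lem:drift}, both inequalities persist up to time $N$.

Now lift the geodesic $[I,Y]$ so that it ends at \eqref{eq:start}. Along the lift $D_+$ does not vanish, so the lift starts at the preimage of $I$ with $D_+=-2$, which is a fixed point. The value of $D_+$ after $N$ steps depends continuously on the initial point. It is $-2$ at one end and nonnegative at the other, so it vanishes for some $X_0$. For this $X_0$ we have $d_N\ge\sqrt2\pi>d(Y)/2\ge d_0/2$.
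\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge4$, $\nu\in\{1,1/2\}$ and $\delta^\nu\le10^{-7}$.
\begin{enumerate}
\item For every fixed step size $\eta\ge4\cdot10^4\,\delta^\nu/L$, there are an invertible $C$ with $\|C\|_2\le L$ and a point $X_0\in\B_\nu(\delta)$ from which \eqref{eq:RGD} converges to a non-optimal critical point.
\item Let $\kappa\ge2$ and $C=C_{3\mu/2}$. If a continuous rule with steps in $[0,1/(3\mu)]$ achieves $d_N\le d_0/2$ for all $X_0\in\B_\nu(\delta)$, then $N\ge\delta^{-\nu}/(3\cdot10^5)$.
\item Let $\kappa\ge6$. If a predetermined schedule with steps in $[0,2/L]$ achieves $d_N\le d_0/2$ for all $C$ with singular values in $[\mu,L]$ and all $X_0\in\B_\nu(\delta)$, then
\[
N\ge\frac{1+\lfloor\log_2(\kappa/6)\rfloor}{5\cdot10^6}\;\delta^{-\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $C=C_m$ with $m=\min\{3L/4,1/(2\eta)\}$. Then $h=m\eta\in[3\cdot10^4\delta^\nu,1/2]$. For large $N$ the sum in \eqref{eq:budget} is at least $h/10$, so the lifted run from $Y$ eventually stays in $\{D_+\ge0\}$.

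On $\mathbb U(2)$, view $P$ as the complex matrix $\diag(4m/3,2m/3)$. At a critical point $PX$ is Hermitian, so $(PX)^2=P^2$ and $X=\diag(\pm1,\pm1)$. Applying \eqref{eq:basic} to the $4\times4$ block shows that the gradients and the step lengths tend to zero. As there are finitely many critical points, every lifted run converges to one of them.

The linearization of the step at $I$ is the contraction $\Theta\mapsto\Theta-\frac\eta2(P\Theta+\Theta P)$. Hence the two preimages of $I$ have disjoint open basins. The basin of the preimage with $D_+=-2$ contains one end of the lifted geodesic $[I,Y]$ but not the other. By connectedness, some point of the geodesic lies in neither basin.

2. Let $m=3\mu/2$ and consider the run from $Y$, with $h_t$ and $k$ as in the previous proof. By Proposition \ref{prop:cross}, inequality \eqref{eq:budget} fails. By Lemma \ref{lem:drift}, each step moves $X_t$ by at most $2\sqrt2\,h_t$. As $d(Y)>4$, halving the distance requires $mT_N>1/10$. Therefore
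\begin{equation}\label{eq:two}
\sum_{t<k}h_t>\frac1{10},\qquad\sum_{t<k}h_t^2<3000\,\delta^\nu .
\end{equation}
The Cauchy--Schwarz inequality gives $N\ge k\ge\delta^{-\nu}/(3\cdot10^5)$.

3. For every $m\in[3\mu/2,L/4]$, the singular values of $C_m$ lie in $[\mu,L]$ and $m\eta_t\le1/2$. So \eqref{eq:two} holds for each such $m$. In particular $h_t\le1/40$ for $t<k$. The steps with $1/20<mT_t\le1/10$ thus satisfy $\sum h_t\ge1/40$. By Cauchy--Schwarz, there are at least $\delta^{-\nu}/(1600\cdot3000)$ of them. These sets of steps are disjoint for $m=\frac32\mu\,2^j$ with $0\le j\le\log_2(\kappa/6)$, and summing over $j$ finishes the proof.
\end{proof}

\begin{remark}
Taking $m=1/(10T)$ in \eqref{eq:two} shows that every schedule as in part 3 satisfies
\[
\sum_{t:\ T_t\le T}\eta_t^2<3\cdot10^5\,\delta^\nu T^2\qquad\text{for }\frac2{5L}\le T\le\frac1{15\mu}.
\]
So its time-averaged step size up to time $T$ is $O(\delta^\nu T)$. In this sense the warm-up \eqref{eq:schedule} is forced.
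\end{remark}

We can now combine the upper and lower bounds.

\begin{theorem}[Worst-case complexity]\label{thm:main}
Let $\nu\in\{1,1/2\}$, $\kappa\ge6$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. Let $N_\nu$ be the least $N$ for which there are numbers $\eta_0,\dots,\eta_{N-1}\in[0,2/L]$ such that
\[
\dist(X_N,X_*)\le\varepsilon\dist(X_0,X_*)
\]
for all $C\in\mathbb R^{n\times n}$ with singular values in $[\mu,L]$ and all $X_0\in\B_\nu(\delta)$. Then, with absolute implied constants,
\[
N_\nu=\begin{cases}\Theta\big(\delta^{-\nu}\log\kappa+\kappa\log\frac1{\delta\varepsilon}\big),&n\ge4,\\[1mm]
\Theta\big(\kappa\log\frac1{\delta\varepsilon}\big),&n\in\{2,3\}.\end{cases}
\]
\end{theorem}

\begin{proof}
For the upper bound, choose each $\eta_t$ as large as \eqref{eq:schedule} allows. The function $\ell(\tau)=\log\frac\tau{\kappa+\tau}$ is negative, equals $-\log(1+\kappa)$ at $\tau=1$, and has derivative $1/(\tau(1+\tau/\kappa))$. Since $\tau_{t+1}\le2\tau_t$, each step with $L\eta_t<1/32$ increases $\ell(\tau_t)$ by at least $\alpha/4$. There are thus at most $4\alpha^{-1}\log(1+\kappa)$ such steps, and Theorem \ref{thm:upper} gives
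\[
N_\nu\le4000\,\delta^{-\nu}\log(1+\kappa)+32\pi^3\kappa\log\big(4\delta^{-1/4}\varepsilon^{-2}\big)+1 .
\]
For $n\le3$ we use Proposition \ref{prop:three} instead. In that case $d=\sqrt2r$, and $r\le2\tan(r/2)\le\pi r/\delta$ for $r\le\pi-\delta$.

For the lower bound, take $C=\mu I$ and let $X_0\in\B_{1/2}(\delta)$ be a plane rotation by $\theta_0=\pi-\delta$. The iterates are rotations with $\theta_{t+1}=\theta_t-\mu\eta_t\sin\theta_t$. Hence
\[
\theta_{t+1}\ge(1-2/\kappa)\,\theta_t,\qquad\pi-\theta_{t+1}\le(1+2/\kappa)(\pi-\theta_t).
\]
Reaching $\theta_N\le\varepsilon\theta_0\le\pi/2$ requires both $N\ge\frac\kappa3\log\frac1\varepsilon$ and $N\ge\frac\kappa2\log\frac1\delta$. This gives the term $\kappa\log\frac1{\delta\varepsilon}$. If $\delta^\nu>10^{-7}$, it dominates $\delta^{-\nu}\log\kappa$ up to an absolute constant. Otherwise, for $n\ge4$, Theorem \ref{thm:lower} supplies that term.
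\end{proof}

\section{Discussion}

The convergence theorem of \cite{AV} extends to the whole region in which that paper proves weak-quasi-convexity. For $n\ge4$ and predetermined steps up to $2/L$, the price is an additive term $\delta^{-\nu}\log\kappa$, which is not visible in the gradient flow. Our constants are far from optimized. The lower bounds concern the worst initial point and do not rule out fast convergence from a typical one.

Two questions remain open. First, we do not know whether the bound $\Omega(\delta^{-\nu})$ survives for steps longer than $1/(3\mu)$, where the coefficient $A_-$ in Lemma \ref{lem:drift} can become negative. Second, the example relies on the errors of successive steps having the same sign. Methods that combine several gradients may cancel these errors, and it would be interesting to know whether such a method can match the logarithmic dependence on $1/\delta$ of the flow.

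\end{document}
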